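# Critical design jumps for the nonlinear wavelet regression estimator with censored dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a right-censored lifetime and $X$ a covariate with density $\ell$. The nonlinear wavelet regression estimator is a ratio of two thresholded series, each of which tolerates jumps. We ask whether the ratio tolerates a jump of $\ell$. We consider polynomially $\alpha$-mixing data, bounded lifetimes, piecewise smooth curves with $\inf\ell>0$, and the usual smoothing parameters. Every continuous compactly supported orthonormal wavelet with at least two vanishing moments has a finite critical jump ratio in each direction. Below these ratios we obtain an asymptotic expansion of the integrated squared error. Above them, for almost every position of the jump, this error is infinite with probability tending to one along a subsequence, provided the wavelet is Hölder continuous of order $1/2$ and the lifetimes have a joint density given the covariates. The critical ratios have no universal upper bound: we construct compactly supported orthonormal wavelets of any finite smoothness whose Gibbs overshoot is arbitrarily small at all jump positions.

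**Key words:** Censored data; Discontinuous design; Gibbs phenomenon; Integrated squared error; Nonlinear wavelet-based estimator; Strong mixing.

**AMS 2010 Mathematics Subject Classification:** 62G08; 62G20; 42C40.

## 1. Introduction

A main attraction of wavelet thresholding is that a few discontinuities cost nothing to first order. Hall and Patil (1995) made this precise for densities: the leading terms of the mean integrated squared error are the same for smooth and for piecewise smooth curves. Regression versions were given by Hall and Patil (1996) for independent data, by Truong and Patil (2001) for time series, and by de Uña-Álvarez *et al.* (2010) under left truncation.

For right-censored dependent data, Yahia and Benatia (2012) write the regression function as $m=h/\ell$, where $\ell$ is the covariate density, and estimate it by $\hat m=\hat h/\hat\ell$. Their Theorem 2 allows jumps in the expansions for $\hat h$ and $\hat\ell$. For $\hat m$ it gives a rate, and only when $\ell^{(r)}$ is continuous. A jump of $\ell$ is nevertheless natural, for instance when one age group is oversampled. Other wavelet methods need no smoothness of the design; see Monnier (2012) and the review therein. Our question concerns the ratio itself: is this exception a defect of the proof or of the estimator?

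The answer involves the Gibbs phenomenon. Its occurrence in wavelet expansions was studied by Kelly (1996), Shim and Volkmer (1996) and Karanikas (1998). Han (2019) showed that it occurs at every point for continuous compactly supported wavelets with two vanishing moments. It can be avoided by giving up the orthogonal projection, as in Walter and Shen (1998). To our knowledge, it was not known whether it can be made arbitrarily small for smooth compactly supported orthonormal wavelets.

In this paper we show, under the assumptions of Section 3, that the Gibbs overshoot determines a critical jump ratio. Below it, the integrated squared error of $\hat m$ has an explicit expansion to which the jumps contribute nothing (Theorem 1). Above it, under a Hölder condition on the wavelet and a nondegeneracy condition on the lifetimes, $\hat m$ is inconsistent in $L^2$ for almost every position of the jump (Theorem 2). We then construct orthonormal wavelets of any finite smoothness with compact support and arbitrarily small overshoot (Theorem 3). This last result involves no statistics.

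Let $\{(X_k,Y_k)\}$ and $\{C_k\}$ be two independent strictly stationary sequences. The covariate $X_k\in[0,1)$ has density $\ell$. The lifetime $Y_k>0$ and the censoring time $C_k>0$ have continuous distribution functions $F$ and $G$, and $\bar G=1-G$. We observe $X_k$, $T_k=Y_k\wedge C_k$ and $\Delta_k=I(Y_k<C_k)$ for $k\le n$. We put $m(x)=E(Y|X=x)$ and $h=m\ell$.

**Definition 1.** *Let $\mathcal F_i^k$ be generated by $(X_j,T_j,\Delta_j)$, $i\le j\le k$. The strong mixing coefficients of the observations are*
$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_1^k,\ B\in\mathcal F_{k+n}^\infty,\ k\ge1\}.$$

Section 2 defines the estimators and the critical ratios. The results are stated in Section 3 and proved in Section 4. The Appendix contains a bound for the Kaplan–Meier weights and three quoted lemmas.

## 2. Notations and definition of estimators

Let $\phi$ and $\psi$ be the father and mother wavelets of an orthonormal multiresolution analysis. We suppose that they are real, continuous and supported in $[0,L]$, that $\int\phi=1$, and that $\int y^k\psi(y)dy=0$ for $0\le k<r$, where $r\ge2$. Put $\kappa=\int y^r\psi(y)dy/r!$, which may be zero.

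We identify $[0,1)$ with the circle. For a positive integer $p$, put $p_i=2^ip$. Let $\phi_{ij}$ and $\psi_{ij}$, $0\le j<p_i$, be the periodizations of $p_i^{1/2}\phi(p_ix-j)$ and $p_i^{1/2}\psi(p_ix-j)$, and write $\phi_j=\phi_{0j}$. The families $\{\phi_{qj}\}$ and $\{\phi_j,\psi_{ij}:i<q\}$ are orthonormal bases of the same space $\mathcal V_q$. We denote the orthogonal projection onto it by $\Pi_q$.

Let $\bar H_n(t)=n^{-1}\sum_kI(T_k\ge t)$, and let the measure $H_n^0$ give mass $1/n$ to each censored $T_k$. The left-continuous Kaplan–Meier estimator of $\bar G$ and the weighted responses are
$$\bar G_n(t)=\prod_{s<t}\Big(1-\frac{H_n^0\{s\}}{\bar H_n(s)}\Big),\qquad \hat W_k=\frac{\Delta_kT_k}{\bar G_n(T_k)}.$$
With $\hat b_j=n^{-1}\sum_k\hat W_k\phi_j(X_k)$ and $\hat b_{ij}=n^{-1}\sum_k\hat W_k\psi_{ij}(X_k)$, set
$$\hat h=\sum_j\hat b_j\phi_j+\sum_{i=0}^{q-1}\sum_j\hat b_{ij}I(|\hat b_{ij}|>\delta)\psi_{ij}.$$
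The estimator $\hat\ell$ is obtained by replacing every $\hat W_k$ by $1$. Finally $\hat m=\hat h/\hat\ell$, where $0/0=0$ and $|b/0|=\infty$ for $b\ne0$.

The projection kernel and the projection of a unit step at $a$ are
$$K(u,v)=\sum_{k\in\mathbb Z}\phi(u-k)\phi(v-k),\qquad g(a,u)=\int_a^\infty K(u,v)\,dv.$$
Since $\sum_k\phi(u-k)=1$, the function $g(a,\cdot)$ passes from $0$ to $1$ within $[a-L,a+L]$. Its undershoot and overshoot,
$$\gamma_+(a)=-\min_ug(a,u),\qquad\gamma_-(a)=\max_ug(a,u)-1,$$
are continuous and $1$-periodic in $a$. Put $\Gamma_\pm=\max_a\gamma_\pm(a)$. The *critical ratios* for upward and downward jumps are
$$\rho_+=1+1/\Gamma_+,\qquad\rho_-=1+1/\Gamma_-.$$
The *ratio* of a jump of $\ell$ is the larger one-sided limit divided by the smaller one.

## 3. Assumptions and main results

The letter $c$ stands for positive constants that do not depend on $n$. We suppose throughout that $\tau_F=\sup\{y:F(y)<1\}$ is finite and that $\bar G(\tau_F)>0$. The other assumptions are the following.

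**A.1** The pairs $(X_1,X_{j+1})$ have densities bounded uniformly in $j\ge1$.

**A.2** We have $\inf\ell>0$. There is a finite set $\mathcal X\ni0$ such that, on each arc of its complement, $\ell$ and $h$ have $r$ continuous derivatives with finite limits at the endpoints.

**A.3** For some $0<\varepsilon<1$,
$$p,q\to\infty,\qquad p_q\delta^2=O(n^{-\varepsilon}),\qquad p^{2r+1}\delta^2\to\infty,\qquad p_q^{2r+1}n^{-2r}\to\infty.$$
Moreover $\delta\ge c_0(n^{-1}\log n)^{1/2}$, where $c_0$ is sufficiently large in terms of the wavelet and the law of the data.

**A.4** We have $\alpha(n)=O(n^{-\lambda})$ for some $\lambda\ge4/\varepsilon$.

**A.5** For each $n$, the conditional law of $(Y_1,\dots,Y_n)$ given $(X_1,\dots,X_n)$ is almost surely absolutely continuous.

For $z\in\mathcal X$, taking the sign $\pm$ to be that of $\ell(z+)-\ell(z-)$, put
$$d_n(z)=\min\{\ell(z-),\ell(z+)\}-|\ell(z+)-\ell(z-)|\,\gamma_\pm(p_qz),\qquad d_n=\min_{z\in\mathcal X}d_n(z).$$
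Here $\ell(0-)=\ell(1-)$. Let $\sigma^2(x)=E(Y^2/\bar G(Y)\,|\,X=x)-m^2(x)$, $R_n=n^{-1}p+p^{-2r}$, and
$$\mathcal M_n=\frac pn\int\frac{\sigma^2}{\ell}+\frac{\kappa^2p^{-2r}}{1-2^{-2r}}\int\Big(\frac{h^{(r)}-m\ell^{(r)}}{\ell}\Big)^2.$$

**Proposition 1.** *For every wavelet as in Section 2, $1<\rho_\pm\le1+24L^2$.*

**Theorem 1.** *Assume (A.1)–(A.4). If $\liminf d_n>0$, then*
$$\int(\hat m-m)^2=\mathcal M_n+o_p(R_n).\tag{1}$$
*In particular, (1) holds, wherever the jumps lie, if all upward jumps of $\ell$ have ratio less than $\rho_+$ and all downward jumps have ratio less than $\rho_-$. If $\hat m$ is truncated at $\pm2\max_kT_k$, then (1) holds with no condition on $d_n$.*

For the untruncated estimator, the next result shows that the constants $\rho_\pm$ cannot be increased.

**Theorem 2.** *Assume (A.1)–(A.5), and let $\phi$ be Hölder continuous of order $1/2$. Along any subsequence on which $\limsup d_n<0$,*
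$$P\Big(\int(\hat m-m)^2=\infty\Big)\to1.\tag{2}$$
*There is a Lebesgue null set $\mathcal N$, depending only on the sequence $p_q$, with the following property. Such a subsequence exists whenever $\ell$ has, at a point outside $\mathcal N$, an upward jump of ratio greater than $\rho_+$ or a downward jump of ratio greater than $\rho_-$.*

Thus no single smooth wavelet tolerates all jumps. On the other hand, no jump is too large for all smooth wavelets.

**Theorem 3.** *For every $r\ge2$ and $\eta>0$ there are wavelets $\phi,\psi$ of class $C^r$, satisfying the conditions of Section 2, such that*
$$-\eta\le g(a,u)\le1+\eta\qquad\text{for all }a,u\in\mathbb R.$$
*For these wavelets $\rho_\pm\ge1+1/\eta$.*

**Remark 1.** Assumption (A.3) collects the conditions on $p,q,\delta$ in Theorem 2 of Yahia and Benatia (2012), and (A.4) is weaker than their mixing condition. One may take $p\asymp n^{1/(2r+1)}$, $\delta=n^{-1/2}\log n$ and $p_q\asymp n^{1-2\varepsilon}$ with $2\varepsilon<1/(2r+1)$. Then $R_n\asymp n^{-2r/(2r+1)}$. Assumption (A.5) holds, for example, for independent pairs with a joint density.

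**Remark 2.** The Daubechies father wavelet with $r=2$ is Hölder continuous of order $0.55$ (Daubechies, 1992, Chapter 7). Its refinement equation gives $\phi(1)=(1+\sqrt3)/2$, $\phi(2)=(1-\sqrt3)/2$ and $\int_1^3\phi=(7-3\sqrt3)/12$. Hence
$$g(0,1)=\phi(1)+\phi(2)\int_1^3\phi=\frac{14+\sqrt3}{12}.$$
If $\ell=5/3$ on $[0,1/2)$ and $\ell=1/3$ on $[1/2,1)$, then $d_n\le(1-\sqrt3)/9<0$. So (2) holds along the whole sequence, even for independent observations and constant $m$.

**Remark 3.** A jump ratio exactly equal to $\rho_\pm$ is not decided here in general. The wavelets of Theorem 3 have more than $r$ vanishing moments, so $\kappa=0$ for them. Their supports are long when $\eta$ is small, as Proposition 1 requires, and we give no upper bound on the length.

## 4. Proofs

Since $R_n\ge n^{-2r/(2r+1)}$, assumption (A.3) gives
$$p_q=O(n^{1-\varepsilon}),\qquad q=O(\log n),\qquad p_q^{-1}+q\delta^2=o(R_n).\tag{3}$$
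The variables $W_k=\Delta_kT_k/\bar G(T_k)$ are bounded. Conditioning on $(X,Y)$ gives
$$E(W|X)=m(X),\qquad Var(W|X)=\sigma^2(X),\qquad E(\Delta/\bar G(T)\,|\,X)=1.$$
Let $b_j,b_{ij}$ be the wavelet coefficients of $h$, and $a_j,a_{ij}$ those of $\ell$. Define $\tilde b_j,\tilde b_{ij}$ like $\hat b_j,\hat b_{ij}$, with $W_k$ in place of $\hat W_k$.

Let $\mathcal U_n$ be the following family of functions of one observation:

- $f(X)$, $|f(X)|$ and $Wf(X)$, for $f\in\{\phi_{ij},\psi_{ij}:i\le q\}$;
- $p_q^{-1/2}\Delta\,\phi_{qj}(X)\phi_{qj'}(X)/\bar G(T)$, for all $j,j'$.

It has $O(p_q)$ nonzero members. Lemmas 1–3 assume (A.1)–(A.4).

**Lemma 1.** *There are events $\Omega_n$, with $P(\Omega_n)\to1$, on which*
$$\Big|\frac1n\sum_{k=1}^nU_k-EU\Big|\le\frac\delta4\qquad\text{for all }U\in\mathcal U_n,\tag{4}$$
$$\sum_j(\hat b_j-\tilde b_j)^2+\sum_{i<q}\sum_j(\hat b_{ij}-\tilde b_{ij})^2\le cn^{-\varepsilon/3}p_q^{-1}.\tag{5}$$

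*Proof.* Each $U\in\mathcal U_n$ satisfies $|U|\le cp_i^{1/2}I(X\in A)$ for some $i\le q$ and some set $A$ of length at most $c/p_i$. By (A.1) and Lemma 9, $|Cov(U_1,U_{l+1})|\le c\min\{p_i^{-1},p_i\alpha(l)\}$. Also
$$\sum_{l\ge1}\min\{p_i^{-1},p_i\alpha(l)\}\le cp_i^{2/\lambda-1}\le cp_i^{-1/2}.\tag{6}$$
Hence $Var(U_1+\dots+U_N)\le cN$ for all $N$. Apply Lemma 10 with $s=cp_q^{1/2}$ and $N=\lfloor(p_q\delta^2)^{-1/2}\rfloor\ge n^{\varepsilon/2}/c$. The probability that (4) fails is at most
$$cp_q\exp(-n\delta^2/c)+cp_q^{3/2}\delta^{-1}n^{-\lambda\varepsilon/2}.$$
This tends to zero by (3), (A.4) and the choice of $c_0$.

By Parseval's identity in $\mathcal V_q$, the left side of (5) equals $\sum_je_j^2$, where $e_j=n^{-1}\sum_k(\hat W_k-W_k)\phi_{qj}(X_k)$. Under (4) we have $n^{-1}\sum_k|\phi_{qj}(X_k)|\le cp_q^{-1/2}$. Since $\sum_j|\phi_{qj}|\le cp_q^{1/2}$, the Cauchy–Schwarz inequality gives
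$$\sum_je_j^2\le\frac cn\sum_k(\hat W_k-W_k)^2.$$
Now (5) follows from Lemma 8 and (3). □

Let $B_n$ be the set of points within $L/p_q$ of $\mathcal X$.

**Lemma 2.** *On $\Omega_n$, for $f=\ell$ and $f=h$, we have $\hat f=f+o(1)$ uniformly outside $B_n$. Uniformly for $z\in\mathcal X$ and $|x-z|\le L/p_q$,*
$$\hat f(x)=f(z-)+\{f(z+)-f(z-)\}\,g(p_qz,p_qx)+o(1).$$
*In particular, $\min_{B_n}\hat\ell=d_n+o(1)$.*

*Proof.* The terms removed by thresholding have a sum bounded by $c\delta\sum_{i<q}p_i^{1/2}\le c\delta p_q^{1/2}$. Expand the unthresholded series in the basis $\{\phi_{qj}\}$. By (4) and (5), it differs from $\Pi_qf$ by at most $c\delta p_q^{1/2}+cn^{-\varepsilon/6}$. Thus $\|\hat f-\Pi_qf\|_\infty=o(1)$.

Finally, $\Pi_qf(x)=\int K(p_qx,v)f(v/p_q)dv$. The kernel is bounded, has integral one in $v$, and vanishes for $|p_qx-v|>L$. The assertions follow from (A.2). □

**Lemma 3.** *We have $J_n:=\int(\hat h-m\hat\ell)^2/\ell^2=\mathcal M_n+o_p(R_n)$.*

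*Proof.* Call $(i,j)$ *regular* if the arc $[j/p_i,(j+L)/p_i]$ misses $\mathcal X$. A prime will denote summation over regular indices. Each level has $O(1)$ other indices. Taylor's formula gives, uniformly over regular indices,
$$b_{ij}=p_i^{-r-1/2}\{\kappa h^{(r)}(j/p_i)+o(1)\},\tag{7}$$
and similarly for $a_{ij}$. On $\Omega_n$, for large $n$, we therefore have the following bounds.

- If $(i,j)$ is regular and $i<q$, then $|\tilde b_{ij}|\le\delta/2$. Hence $|\hat b_{ij}|I(|\hat b_{ij}|>\delta)\le2|\hat b_{ij}-\tilde b_{ij}|$.
- If $(i,j)$ is not regular and $i<q$, then $|\hat b_{ij}I(|\hat b_{ij}|>\delta)-b_{ij}|\le2\delta+|\hat b_{ij}-\tilde b_{ij}|$.
- For all indices, $b_{ij}^2\le c/p_i$ and $|\tilde b_j-b_j|\le\delta$.

By (3) and (5), up to a term of squared $L^2$ norm $o(R_n)$,
$$\hat h-h={\sum_j}'(\tilde b_j-b_j)\phi_j-\sum_{i\ge0}{\sum_j}'b_{ij}\psi_{ij}.$$
The analogous formula holds for $\hat\ell-\ell$. Multiply the two formulas by $1/\ell$ and $m/\ell$ respectively, and subtract.

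Both multipliers are Lipschitz on each arc. Replace them, in the term of index $(i,j)$, by their values at $j/p_i$. The supports at one level have bounded overlap, so the $L^2$ error at that level is at most $c/p_i$ times the Euclidean norm of its coefficients. That norm is $O_p((p/n)^{1/2})$ for the father terms, by (6), and $O(p_i^{-r})$ for the mother terms. Orthonormality now gives
$$J_n^{1/2}=(I_1+I_2)^{1/2}+o_p(R_n^{1/2}),$$
where
$$I_1=\frac1n{\sum_j}'Z_j^2,\qquad I_2=\sum_{i\ge0}{\sum_j}'\Big(\frac{b_{ij}-m(j/p_i)a_{ij}}{\ell(j/p_i)}\Big)^2,$$
$$Z_j=n^{-1/2}\sum_k(U_{jk}-EU_{jk}),\qquad U_{jk}=\frac{W_k-m(j/p)}{\ell(j/p)}\,\phi_j(X_k).$$
By (7) and convergence of Riemann sums, $I_2$ equals the second term of $\mathcal M_n$ plus $o(p^{-2r})$.

For $I_1$, put $v_j=Var\,U_{j1}=\int\phi_j^2\sigma^2/\ell+O(p^{-1})$. For large $p$ we have $p^{-1}\sum_j\phi_j^2(x)=K(px,px)$. The function $K(u,u)$ is bounded and periodic with mean one, so $K(px,px)$ converges weakly to $1$. Hence
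$$p^{-1}{\sum_j}'v_j\to\int\sigma^2/\ell.$$
By (6), $EZ_j^2=v_j+o(1)$ uniformly in $j$. It remains to prove a law of large numbers for the $Z_j^2$.

We use a telescoping argument in the spirit of Rio (1995). Fix reals $s,s'$, and take regular $j,j'$ whose arcs are disjoint. Put $\xi_k=n^{-1/2}(sU_{jk}+s'U_{j'k})$ and $S_k=\xi_1+\dots+\xi_k$. With covariances taken bilinearly,
$$\Big|Ee^{\mathrm iS_n}-\prod_kEe^{\mathrm i\xi_k}\Big|\le\sum_k|Cov(e^{\mathrm iS_{k-1}},e^{\mathrm i\xi_k})|\le\sum_{l<k}\big|Cov\big(e^{\mathrm iS_{l-1}}(e^{\mathrm i\xi_l}-1),\,e^{\mathrm i\xi_k}-1\big)\big|.$$
By (A.1) and Lemma 9, each term is at most $cn^{-1}\min\{p^{-1},p\alpha(k-l)\}$. The sum is thus $O(p^{-1/2})$. Since $|\xi_k|\le c(p/n)^{1/2}\to0$ and $Cov(U_{j1},U_{j'1})=O(p^{-1})$, centring and expanding the product gives
$$Ee^{\mathrm i(sZ_j+s'Z_{j'})}=e^{-(s^2v_j+s'^2v_{j'})/2}+o(1),$$
uniformly in $j,j'$.

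The $v_j$ are bounded. By a subsequence argument, for each fixed $M$ and a standard normal $Z$,
$$Cov(Z_j^2\wedge M,Z_{j'}^2\wedge M)\to0,\qquad E(Z_j^2\wedge M)-E(v_jZ^2\wedge M)\to0,$$
again uniformly. The second relation and $EZ_j^2=v_j+o(1)$ imply $E(Z_j^2-M)_+\le c/M+o(1)$. Apply Chebyshev's inequality to the truncated variables and Markov's inequality to the excesses, and let $M\to\infty$. We obtain $p^{-1}\sum'_j(Z_j^2-v_j)\to0$ in probability. □

**Proof of Proposition 1.** We use an averaged form of the moment argument of Han (2019). The function $A(t)=\int\phi(u)\phi(u+t)du$ is even and supported in $[-L,L]$, with $|A|\le1$ and $\int A=1$. Let $\Phi,\Psi$ be the Fourier transforms of $\phi,\psi$. Then
$$|\Phi(\xi/2)|^2-|\Phi(\xi)|^2=|\Psi(\xi)|^2=O(\xi^4),$$
so $\int t^2A(t)dt=0$. Put
$$\bar g(t)=\int_0^1g(a,a+t)\,da=\int_{-\infty}^tA.$$
Then $\int_0^Lt\,\bar g(-t)dt=0$, and $\bar g(-t)\ge1/2-t$ for $t\ge0$. Also $\bar g(-t)=1-\bar g(t)\ge-\min(\Gamma_+,\Gamma_-)$. Splitting the integral at $1/2$ gives
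$$0\ge\frac1{48}-\frac{L^2}2\min(\Gamma_+,\Gamma_-).$$
Hence $\rho_\pm\le1+24L^2$. Since $g$ is bounded, $\rho_\pm>1$. □

**Proof of Theorem 1.** We have $\hat m-m=(\hat h-m\hat\ell)/\hat\ell$. On $\Omega_n$, Lemma 2 shows that $\hat\ell/\ell\to1$ uniformly outside $B_n$. It also shows that $\hat h$, $\hat\ell$ and $1/\hat\ell$ are bounded on $B_n$, a set of length $O(p_q^{-1})$. Thus
$$\int(\hat m-m)^2=(1+o(1))J_n+O(p_q^{-1}),$$
and (1) follows from Lemma 3 and (3).

At a jump of ratio $\rho<\rho_\pm$ we have $d_n(z)\ge\{1-(\rho-1)\Gamma_\pm\}\inf\ell>0$. This proves the second assertion.

Finally, $\max_kT_k\le\tau_F$, and $\max_kT_k\to\tau_F$ almost surely by ergodicity. Since $0\le m\le\tau_F$, the truncation is inactive outside $B_n$ with probability tending to one. On $B_n$ the truncated estimator is bounded, so the same computation applies. □

**Proof of Theorem 2.** Take $n$ large in the subsequence. On $\Omega_n$ the continuous function $\hat\ell$ takes both signs, by Lemma 2. Let $x^*$ be its first zero in $[0,1)$, with $x^*=0$ if there is none. This point is a function of $X_1,\dots,X_n$ only. We claim that $\hat h(x^*)\ne0$ almost surely on $\Omega_n$.

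Let $\mathcal S$ be the set of indices retained in $\hat h$, and let $w_k=\Delta_k/\bar G_n(T_k)$. Then
$$\hat h(x^*)=\frac1n\sum_kw_kf_{\mathcal S}(X_k)Y_k,\qquad f_{\mathcal S}=\sum_j\phi_j(x^*)\phi_j+\sum_{(i,j)\in\mathcal S}\psi_{ij}(x^*)\psi_{ij}.$$
For fixed $n$, the pair $(w,\mathcal S)$ ranges over a finite nonrandom set. Each of its values defines a linear form in $(Y_1,\dots,Y_n)$ whose coefficients depend only on the covariates. By (A.5), almost surely none of these forms vanishes unless all its coefficients do. So, almost surely, $\hat h(x^*)=0$ forces $f_{\mathcal S}(X_k)=0$ for every uncensored $k$.

Now $f_{\mathcal S}$ belongs to $\mathcal V_q$ and is nonzero, because its integral is one. Consider the matrix with entries
$$\frac1n\sum_k\frac{\Delta_k}{\bar G(T_k)}\phi_{qj}(X_k)\phi_{qj'}(X_k).$$
Its expectation $(\int\phi_{qj}\phi_{qj'}\ell)$ has all eigenvalues at least $\inf\ell$. By (4), the difference between the two matrices has entries at most $p_q^{1/2}\delta\to0$ in absolute value, with $O(1)$ nonzero entries in each row. The matrix is therefore positive definite on $\Omega_n$. Hence $f_{\mathcal S}$ cannot vanish at all the uncensored points, and the claim follows.

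The function $\hat\ell$ is Hölder continuous of order $1/2$, and $\hat h$ is continuous. Near $x^*$, therefore, $\hat m^2(x)$ is bounded below by a positive multiple of $|x-x^*|^{-1}$. Since $m$ is bounded, this proves (2).

The integers $p_q$ tend to infinity. By Weyl's theorem (Kuipers and Niederreiter, 1974, Chapter 1, Theorem 4.1), for almost every $z$ the points $p_qz$, taken over the distinct values of $p_q$, are equidistributed modulo one. For such $z$ we have $\gamma_\pm(p_qz)\to\Gamma_\pm$ along a subsequence. If the jump ratio exceeds $\rho_\pm$, then $d_n(z)$ has a negative limit along it. □

We turn to Theorem 3. We start from a rough wavelet close to Haar's, make it band-limited, and then restore compact support. The overshoot changes arbitrarily little in the last two steps. The tools are the transfer operator, Bézout's identity and spectral factorization, used as in Daubechies (1992, Chapters 6 and 7).

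A *filter* is a $2\pi$-periodic $C^\infty$ function $\mu$ with real Fourier coefficients such that
$$\mu(0)=1,\qquad|\mu(\xi)|^2+|\mu(\xi+\pi)|^2=1,\qquad\mu\ne0\ \text{ on }[-\pi/2,\pi/2].$$
By Lemma 11, $\Phi(\xi)=\prod_{j\ge1}\mu(2^{-j}\xi)$ is the Fourier transform of a father wavelet. For $|\omega|<\pi$ write $\omega_k=\omega+2\pi k$, and let
$$\mathcal K_J=\{k:2^{J-1}\pi\le|\omega_k|<2^J\pi\},\qquad J\ge1.$$
These sets partition the nonzero integers, and the elements of $\mathcal K_J$ are distinct modulo $2^J$. We shall use bounds of the form
$$\sum_{k\in\mathcal K_J}|\Phi(\omega_k)|\le\epsilon_J|\omega|\quad(|\omega|<\pi,\ J\ge1),\qquad\sum_J\epsilon_J<\infty.\tag{8}$$
They imply that $\Phi$ is integrable, so that $\phi$ is continuous. For two filters put
$$D(\mu,\mu')=\int_{-\pi}^\pi\sum_{k,l}\frac{|\Phi(\omega_k)\overline{\Phi(\omega_l)}-\Phi'(\omega_k)\overline{\Phi'(\omega_l)}|}{|\omega_l|}\,d\omega,$$
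where primes refer to the second filter. This quantity satisfies the triangle inequality.

**Lemma 4.** *(i) If $\mu,\mu'$ are polynomial filters satisfying (8), then $\sup|g-g'|\le D(\mu,\mu')/\pi$.*

*(ii) If filters $\mu_\nu$ satisfy (8) with a common sequence $\epsilon_J$, and $\Phi_\nu\to\Phi$ almost everywhere for a filter $\mu$, then $D(\mu_\nu,\mu)\to0$.*

*Proof.* (i) Poisson's formula gives $\sum_k\phi(u-k)e^{\mathrm ik\omega}=\sum_k\Phi(\omega_k)e^{\mathrm i\omega_ku}$. Hence
$$K(u,v)=\frac1{2\pi}\int_{-\pi}^\pi\sum_{k,l}\Phi(\omega_k)\overline{\Phi(\omega_l)}\,e^{\mathrm i(\omega_ku-\omega_lv)}d\omega.$$
Subtract the formula for $K'$ and integrate over $a\le v\le b$, with $b$ large. Then use $|\int_a^be^{-\mathrm i\omega_lv}dv|\le2/|\omega_l|$.

(ii) The limit also satisfies (8) almost everywhere. The term $k=l=0$ is uniformly bounded, because
$$0\le1-|\Phi_\nu(\omega)|^2=\sum_{k\ne0}|\Phi_\nu(\omega_k)|^2\le c|\omega|.$$
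Also $\sum_k|\Phi_\nu(\omega_k)|\le c$ and $|\omega_l|\ge|\omega|$. So the terms with $k\in\mathcal K_J$ or $l\in\mathcal K_J$ sum to at most $c\epsilon_J$. The tails are therefore uniformly small, and bounded convergence applies to the finitely many remaining terms. □

Write $z=e^{-\mathrm i\xi}$. For $0<s\le1/8$, define $t\in(0,s)$ by $t(1+t)=s(1-s)$, and $\beta\in(0,1/2)$ by $\beta(1-\beta)=2t(1-s)$. Put
$$\mu_0(\xi)=\frac{1+z}2\{1-s+(s+t)z-tz^2\}.$$
Expanding gives
$$|\mu_0(\xi)|^2=\frac{1+\cos\xi}2+\beta(1-\beta)\sin^2\xi\cos\xi.\tag{9}$$
Thus $\mu_0$ is a filter, and $|\mu_0|^2\ge1/2$ on $[-\pi/2,\pi/2]$.

**Lemma 5.** *(i) Every filter with $|\mu|\ge|\mu_0|$ on $[-\pi/2,\pi/2]$ satisfies (8) with $\epsilon_J=(1-\beta)^{J/2}$.*

*(ii) The constants $\Gamma_\pm$ of $\mu_0$ tend to zero as $s\to0$.*

*Proof.* (i) Let $V(\xi)=1-\cos\xi-\beta\sin^2\xi$. Then $0\le V(\xi)\le\xi^2/2$, and $V\ge1/2$ for $\pi/2\le|\xi|\le\pi$. We claim that
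$$|\mu(\xi)|^2V(\xi)+|\mu(\xi+\pi)|^2V(\xi+\pi)\le\frac{1-\beta}2V(2\xi).\tag{10}$$
For $\mu=\mu_0$, (9) shows that both sides equal $(1-\beta)\sin^2\xi\,(1-2\beta\cos^2\xi)$. In general it suffices, by periodicity, to take $|\xi|\le\pi/2$. There $V(\xi)\le V(\xi+\pi)$, and replacing $\mu_0$ by $\mu$ moves weight to the smaller value. This proves (10).

Iterating (10) gives
$$\sum_{k\bmod2^J}V(2^{-J}\omega_k)\prod_{j=1}^J|\mu(2^{-j}\omega_k)|^2\le\Big(\frac{1-\beta}2\Big)^JV(\omega).$$
Hence $\sum_{k\in\mathcal K_J}|\Phi(\omega_k)|^2\le2^{-J}(1-\beta)^J\omega^2$. The Cauchy–Schwarz inequality gives (8).

(ii) The father wavelet $\phi$ of $\mu_0$ is supported in $[0,3]$, and is continuous by (i). The function $S(x)=\sum_{k\ge0}\phi(x-k)$ equals $0$ for $x\le0$ and $1$ for $x\ge2$. The refinement equation becomes
$$S(x)=(1-s)S(2x)+(s+t)S(2x-1)-tS(2x-2).$$
For $y\in[0,1]$ put $(u,v)=(S(y),S(y+1)-1)$. The corresponding pairs at $y/2$ and $(y+1)/2$ are
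$$\big((1-s)u,\ t(1-u)+(s+t)v\big),\qquad\big((1-s)(1+v)+(s+t)u,\ -tv\big).$$
Both maps preserve the rectangle $[0,1+4s]\times[-2s,2s]$. This rectangle contains the pair at $y=0$, which is $(0,t/(1-s-t))$. It therefore contains the pairs at all dyadic $y\in[0,1)$. By continuity, $0\le S\le1+4s$ everywhere.

Rearranging the sum that defines $g$, we get $g(a,x)=\sum_lw_lS(x-l)$ with $w_l=\int_{a-l}^{a-l+1}\phi$. Since $\sum_lw_l=1$,
$$|g(a,x)-1/2|\le\|\phi\|_1(1/2+4s).$$
As $s\to0$, $\Phi$ converges pointwise to the Fourier transform of $I_{[0,1]}$, which has the same $L^2$ norm. So $\phi\to I_{[0,1]}$ in $L^2[0,3]$, and $\|\phi\|_1\to1$. □

**Lemma 6.** *Fix $s$. There are filters $\mu$, with $D(\mu,\mu_0)$ arbitrarily small, which vanish near $\pi$ and have the following property: for all sufficiently large $|\xi|$, there is $j\ge1$ with $\mu(2^{-j}\xi)=0$.*

*Proof.* We work modulo $2\pi$. For small $\theta>0$, let
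$$Z=[\pi-\theta,\pi+\theta]\cup\{\xi\in[2\pi/3,4\pi/3]:\ 2^i\xi\notin(\pi-\theta,\pi+\theta)\text{ for }0\le i\le N\}.$$
Almost every orbit of the doubling map is dense. We can therefore choose $N$ so that this closed symmetric set has measure at most $3\theta$. Take a smooth even periodic function $\chi$, with values in $[0,1]$, which vanishes on $Z$ and equals $1$ outside a subset $E$ of $(\pi/2,3\pi/2)$ of measure at most $4\theta$. Put
$$\mu(\xi)=\frac{(\chi\mu_0)(\xi)}{\{|\chi\mu_0|^2(\xi)+|\chi\mu_0|^2(\xi+\pi)\}^{1/2}}.$$
The denominator is $\pi$-periodic. On $[-\pi/2,\pi/2]$ it lies between $|\mu_0|$ and $1$. Hence $\mu$ is a filter, and
$$1\le\mu/\mu_0\le1/|\mu_0|\le1+c\xi^2\qquad(|\xi|\le\pi/2).\tag{11}$$

If $|\xi|\ge2^{N+2}\pi$, choose $j>N$ with $2^{-j}|\xi|\in[2\pi/3,4\pi/3]$. Then one of the points $2^{i-j}\xi$, $0\le i\le N$, belongs to $Z$, and $\mu$ vanishes there.

Finally take $\theta=2^{-\nu}$, and call the filter $\mu_\nu$. It equals $\mu_0$ outside $E\cup(E+\pi)$. By the Borel–Cantelli lemma, for almost every $\xi$ and each $j$ we have $\mu_\nu(2^{-j}\xi)=\mu_0(2^{-j}\xi)$ for large $\nu$. By (11), the infinite products converge uniformly in $\nu$. Thus $\Phi_\nu\to\Phi_0$ almost everywhere, and Lemmas 5(i) and 4(ii) apply. □

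Approximation by polynomial filters with prescribed zeros was studied by Lawton (2004). We need the following version.

**Lemma 7.** *Let $\mu$ be as in Lemma 6, and let $M=r+3$. There are polynomial filters $\mu_\nu$ satisfying (8), with a zero of order at least $M$ at $\pi$ and father wavelets of class $C^r$, such that $D(\mu_\nu,\mu)\to0$.*

*Proof.* Write $\mu=((1+z)/2)^Mb$, where $b$ is smooth and has the same zeros as $\mu$. We use the Banach algebra of real series $\sum_kc_kz^k$ with norm $\sum_k(1+|k|)|c_k|$. Convergence in it implies convergence in $C^1$.

Approximate $b$ in this norm by $z^{-N}B_1(z)$, with $B_1$ a real polynomial. For small real $y$ put
$$B(z)=z^{-N}\frac{B_1(z+y)}{B_1(1+y)},\qquad P(z)=\Big(\frac{2+z+z^{-1}}4\Big)^MB(z)B(z^{-1}).$$
A common zero of $P(z)$ and $P(-z)$ in $\mathbb C\setminus\{0\}$ requires zeros $\zeta,\zeta'$ of $B_1$ with
$$\zeta-y=1,\qquad\text{or}\quad\zeta+\zeta'=2y,\qquad\text{or}\quad(\zeta-y)(\zeta'-y)=-1.$$
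Choose $y$ outside this finite set of values. Bézout's identity, symmetrized under $z\mapsto-z$ and $z\mapsto z^{-1}$, gives a real Laurent polynomial $Q_0(z)=Q_0(z^{-1})$ solving
$$P(z)Q(z)+P(-z)Q(-z)=1.\tag{12}$$

The Laurent polynomial $e(z)=1-P(z)-P(-z)$ satisfies $e(-z)=e(z)=e(z^{-1})$. Its norm is arbitrarily small, because $\mu$ is a filter. For every $l$,
$$Q=1+e+\dots+e^{l-1}+e^lQ_0$$
also solves (12). For large $l$ it is close to $1$ in norm, hence positive on the unit circle. Setting $z=1$ in (12) gives $Q(1)=1$.

By the Fejér–Riesz theorem, $Q=|\Theta|^2$ on the circle, where $\Theta$ is a real polynomial with no zeros in the closed disc and $\Theta(1)=1$. If $\log Q=\sum_kc_kz^k$, then $\Theta=\exp(c_0/2+\sum_{k>0}c_kz^k)$. So $\Theta$ is also close to $1$ in norm. The products $B\Theta$ thus provide trigonometric polynomials $b_\nu\to b$ in $C^1$ for which $\mu_\nu=((1+z)/2)^Mb_\nu$ are filters. In particular $\Phi_\nu\to\Phi$ pointwise.

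It remains to bound $\Phi_\nu$. The product $\Xi(\xi)=\prod_{j\ge1}b(2^{-j}\xi)$ is continuous, has no zeros on $[-\pi,\pi]$, and has compact support by Lemma 6. Hence
$$\prod_{j=0}^{J-1}b(2^j\xi)=\frac{\Xi(2^J\xi)}{\Xi(\xi)}\qquad(|\xi|\le\pi)$$
is bounded independently of $J$. Fix $J_0$ for which its supremum norm is less than $2^{J_0}$. The same inequality holds for $b_\nu$ when $\nu$ is large. Grouping the factors in blocks of length $J_0$ gives $|\prod_{j\ge1}b_\nu(2^{-j}\xi)|\le c(1+|\xi|)$, with $c$ independent of $\nu$. Consequently
$$|\Phi_\nu(\xi)|\le c\,|\sin(\xi/2)|^M|\xi|^{1-M}\qquad(|\xi|\ge\pi).$$
Thus $|\xi|^r\Phi_\nu$ is integrable, and (8) holds with $\epsilon_J=c2^{(2-M)J}$. Lemma 4(ii) completes the proof. □

**Proof of Theorem 3.** By Lemma 5(ii), choose $s$ so that the constants $\Gamma_\pm$ of $\mu_0$ are less than $\eta/2$. Lemmas 6 and 7 give a polynomial filter $\mu'$ satisfying (8), with $D(\mu',\mu_0)<\eta$. Its wavelets are compactly supported and of class $C^r$, and the mother wavelet has at least $r+3$ vanishing moments. By Lemma 4(i), its constants $\Gamma_\pm$ are less than $\eta/2+\eta/\pi<\eta$. Integer translations, which leave $K$ unchanged, place the supports in an interval $[0,L]$. □

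## Appendix A

The risk set is exhausted at $\tau_F$, so we bound the error of the Kaplan–Meier weights in mean square rather than uniformly on $[0,\tau_F]$.

**Lemma 8.** *Under (A.4), with probability tending to one, $n^{-1}\sum_k(\hat W_k-W_k)^2\le cn^{-1+2\varepsilon/3}$.*

*Proof.* Let $H$ be the continuous distribution function of $T$, let $\bar H=1-H$, and let $H^0(dt)=P(T\in dt,\Delta=0)$. Write $P_n$ for the empirical measure of the data and $H_n$ for that of the $T_k$. An event $A$ for one observation, with $P(A)\le w$ and $1/(2n)\le w\le1$, satisfies
$$Var\,P_n(A)\le\frac cn\Big(w+\sum_{l\ge1}\min\{w,\alpha(l)\}\Big)\le\frac cnw^{1-1/\lambda}\le cn^{-1+\varepsilon/4}w.$$
The variable $\bar H(T)$ is uniform. Summing over $d\in\{0,1\}$ and over the dyadic intervals $I\subset(0,1]$ of length at least $1/(2n)$, put
$$Z^2=\sum_{d,I}\frac{\{(P_n-P)(\bar H(T)\in I,\Delta=d)\}^2}{\sup I}.$$
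Then $EZ^2\le cn^{-1+\varepsilon/4}\log^2n$.

If $u$ lies on the finest grid, $(0,u]$ is a disjoint union of $O(\log n)$ such intervals. Its deviation is therefore at most $cZ(u\log n)^{1/2}$. Monotonicity handles the other $u\ge1/n$, at an extra cost of $1/n$. So, with $\zeta_n=n^{-1/2+\varepsilon/7}$ and probability tending to one,
$$|(P_n-P)(T\ge t,\Delta=d)|\le\zeta_n\bar H(t)^{1/2}\quad\text{whenever }\bar H(t)\ge1/n.\tag{A1}$$

Assume (A1), and choose $t_n<\tau_F$ with $\bar H(t_n)=n^{-1+\varepsilon/3}$. Uniformly on $[0,t_n]$ we have $\zeta_n\bar H^{-1/2}\to0$, hence $\bar H_n/\bar H\to1$. For $t\le t_n$ and $\theta>0$, integration by parts gives
$$\int_{[0,t)}\bar H^{-\theta}dH_n\le1+2\theta\int_0^t\bar H^{-\theta}dH.\tag{A2}$$
Let $\Lambda_n(t)=\int_{[0,t)}dH_n^0/\bar H_n$. Since $-\log\bar G(t)=\int_0^tdH^0/\bar H$,
$$\Lambda_n(t)+\log\bar G(t)=\int_{[0,t)}\frac{d(H_n^0-H^0)}{\bar H}+\int_{[0,t)}\Big(\frac1{\bar H_n}-\frac1{\bar H}\Big)dH_n^0.$$
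Both terms are at most $c\zeta_n\bar H(t)^{-1/2}$ in absolute value. For the first, integrate by parts and use (A1). For the second, use (A1) and (A2) with $\theta=3/2$. In particular $\Lambda_n(t_n)\le c$.

Since $H^0$ has no atoms, (A1) also bounds each jump of $\Lambda_n$ before $t$ by $c\zeta_n\bar H(t)^{-1/2}$. Moreover $|\log\bar G_n(t)+\Lambda_n(t)|$ is at most the sum of the squares of these jumps. As $\bar G\ge\bar G(\tau_F)>0$, we obtain
$$|1/\bar G_n(t)-1/\bar G(t)|\le c\zeta_n\bar H(t)^{-1/2}\qquad(t\le t_n).$$
By (A2) with $\theta=1$, the observations with $T_k<t_n$ contribute at most $c\zeta_n^2\log n$ to the mean square.

At most $2n^{\varepsilon/3}$ observations remain. Comparing product-limit factors shows that $\bar G_n/\bar H_n$ is nondecreasing up to $\max_kT_k$. If $T_k\ge t_n$ is the $i$-th largest observation, it follows that $\hat W_k\le cn^{\varepsilon/3}/i$. The bounded variable $W_k$ satisfies the same inequality. These observations contribute at most $cn^{-1+2\varepsilon/3}\sum_ii^{-2}$. □

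**Lemma 9** (Hall and Heyde, 1980, Appendix III). *If real variables $\xi,\xi'$ are measurable with respect to $\mathcal F_1^k$ and $\mathcal F_{k+l}^\infty$, then $|Cov(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\alpha(l)$.*

**Lemma 10** (Liebscher, 2001, Proposition 5.1). *Let $\{Z_k\}$ be stationary and centred, with $|Z_k|\le s$ and mixing coefficients $\alpha$. Put $D_N=\max_{l\le2N}Var(Z_1+\dots+Z_l)$. For $x>0$ and integers $0<N\le n/2$,*
$$P\Big(\Big|\sum_{k=1}^nZ_k\Big|>x\Big)\le4\exp\Big\{-\frac{x^2/16}{nD_N/N+xsN/3}\Big\}+\frac{32sn}{x}\alpha(N).$$

**Lemma 11** (Mallat, 1989, Theorem 2; Daubechies, 1992, Chapter 6). *For every filter $\mu$, the product $\Phi$ is the Fourier transform of the real father wavelet of an orthonormal multiresolution analysis, and $\sum_k|\Phi(\omega+2\pi k)|^2=1$ almost everywhere. If $\mu$ is a trigonometric polynomial with a zero of order $M$ at $\pi$, then $\phi$ and $\psi$ have compact support and $\psi$ has $M$ vanishing moments.*
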